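# Order-sharp limits to the incremental gain condition for positive Lur'e systems under negative feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-loop Lur'e systems whose plant is stable, internally positive, of order $n$ and of static gain at most one. A theorem of Piengeon and Guiver gives incremental input-to-state stability when the nonlinearity has Lipschitz constant below one. We determine, up to constant factors as $n\to\infty$, by how much this bound can be relaxed for nonincreasing nonlinearities. If all linear negative feedback gains up to a fixed $M\in(1,\infty]$ are stabilising, then the worst-case threshold is $1+\Theta(1/\log^2 n)$. If only the gains in the slope interval are assumed stabilising, as in the Kalman conjecture, then it is $1+\Theta(1/n)$. The upper bounds come from periodic solutions under constant forcing. As a consequence, a nonincreasing, globally Lipschitz, piecewise $C^2$ nonlinearity gives incremental stability with every such plant of infinite gain margin if, and only if, it is affine or has Lipschitz constant at most one.

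## 1 Introduction

This paper concerns the forced single-loop Lur'e system

$$\dot x(t)=Ax(t)+b\,f(c^\top x(t))+w(t). \tag{1.1}$$

The matrix $A\in\mathbb R^{n\times n}$ is Metzler and Hurwitz, the vectors $b,c$ are nonnegative, and $f:\mathbb R\to\mathbb R$ is globally Lipschitz. The transfer function $G(s)=c^\top(sI-A)^{-1}b$ is normalised by $G(0)\le1$.

Piengeon and Guiver [15] used linear dissipativity to prove an incremental input-to-state stability estimate for a multivariable version of (1.1). They deduced results on convergent and almost periodic forcing, and interpreted their theorem as an incremental real Aizerman conjecture. In our normalisation, their hypothesis is met when the slopes of $f$ lie in $[-\Delta,\Delta]$ with $\Delta<1$.

The upper end of this interval cannot be raised to one, since $f(y)=y$ produces a zero eigenvalue when $G(0)=1$. The lower end is different. A positive plant may be stable under linear negative feedback of every gain, and then no linear example explains the restriction. We ask how far the lower end can be moved when such linear information is available.

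Aizerman-type theorems are known for plants with positive impulse response [10] and for loops which preserve the nonnegative orthant [5, 7]. In [7], the lower sector bound must keep the closed-loop matrix Metzler, which may exclude every negative gain. The small-gain theorem of Angeli and Sontag [2] does treat negative feedback. When its hypothesis fails, oscillations have been obtained by inserting delays [3, 8], but long delays also destroy the gain margin. Likewise, the secant bound $\sec^n(\pi/n)$ for cascades of lags [18] is attained through linear instability.

Without positivity, the Kalman conjecture is false from order four [4, 9, 14]. Systematic discrete-time counterexamples appear in [17], and the role of the phase at harmonics is studied in [12]. We know of no earlier counterexample with a positive plant and loop gain close to one.

Our main results, Theorems 4.1 and 5.1, locate the threshold value of $\gamma$ for incremental stability with all slopes in $[-\gamma,0]$:

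| Gains $\kappa$ for which $A-\kappa bc^\top$ is assumed Hurwitz | Worst-case threshold as $n\to\infty$ |
|---|---|
| $0\le\kappa\le\gamma$ | $1+\Theta(1/n)$ |
| $0\le\kappa\le M$, with $M>1$ fixed | $1+\Theta(1/\log^2n)$ |
| all $\kappa\ge0$ | $1+\Theta(1/\log^2n)$ |

Thus a fixed gain margin improves the condition of [15] by an amount which decays only logarithmically with the order. Even an infinite gain margin gives no improvement that is uniform in the order. The counterexamples for the last row can be built around a prescribed nonlinearity, such as a negative multiple of a saturation, a rectifier or $\tanh$.

The logarithm has the following origin. If the Nyquist plot comes within $\varepsilon$ of $-1$ without meeting the negative real axis, then the Schwarz–Pick lemma forces the impulse response to occupy at least a constant times $\varepsilon^{-1/2}$ dyadic time scales. A positive plant of order $n$ can retain phase over only $O(\log n)$ such scales.

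Sections 2 and 3 fix the setting. Section 4 proves the stability result. Section 5 states the converse and provides a mechanism for periodic solutions, which Section 6 applies to two families of plants. Section 7 is a summary, and two technical lemmas are proved in the Appendix.

## 2 Preliminaries

### 2.1 Notation and positive plants

Inequalities and absolute values of vectors and matrices are componentwise, and $\log$ is the natural logarithm. For a complex number, $z\le a$ means that $z$ is real and at most $a$.

A *positive plant of order $n$* is a triple $(A,b,c)$ with $A\in\mathbb R^{n\times n}$ Metzler and Hurwitz and $b,c\in\mathbb R^n_+$. Its transfer function is called *positive of order $n$*. Minimality is not required, so the order can always be increased. We use the following standard facts.

**(F1)** Since $\mathrm e^{At}\ge0$, the function $G$ is the Laplace transform of some $g\ge0$. For $\sigma=\operatorname{Re}s\ge0$, we have $|G(s)|\le G(0)$ and $|(sI-A)^{-1}|\le(\sigma I-A)^{-1}\le-A^{-1}$.

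**(F2)** Nonnegative linear combinations and products of positive transfer functions are positive, and the orders add. If $\theta\ge0$ and $\theta G(0)<1$, then $G/(1-\theta G)$ is positive of the same order as $G$.

**(F3)** Let $0<M\le\infty$, and read $(-\infty,-1/M]$ as $(-\infty,0)$ if $M=\infty$. Then $A-\kappa bc^\top$ is Hurwitz for all real $\kappa\in[0,M]$ if, and only if, $G$ omits $(-\infty,-1/M]$ on the imaginary axis. In that case, $G$ omits this set on the closed right half-plane.

Fact (F2) follows from parallel, series and feedback connection. Fact (F3) follows from continuity of eigenvalues and the identity $\det(sI-A+\kappa bc^\top)=\det(sI-A)(1+\kappa G(s))$.

The function $E_m(s):=(1+s/m)^{-m}$ is positive of order $m$. From $|(1+it)^{-1}-\mathrm e^{-it}|\le t^2/2$, we obtain

$$|E_m(i\omega)-\mathrm e^{-i\omega}|\le\omega^2/(2m)\qquad\forall\,\omega\in\mathbb R. \tag{2.1}$$

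### 2.2 Two frequency-domain inequalities

**Lemma 2.1.** *Let $G$ be positive of order $n$ with $G(0)\le1$. For all $\omega>0$ and $\sigma\ge0$,*

$$\operatorname{Re}G(i\omega)\ge-1+\frac2{n+1}, \tag{2.2}$$

$$|G(\sigma+i\omega)-G(i\omega)|^2\le\frac{2n\sigma}{\omega}. \tag{2.3}$$

These inequalities limit how accurately $n$ compartments can keep time. They are in the spirit of the variance bound of Aldous and Shepp [1] and the eigenvalue bound of Dmitriev and Dynkin [6]; see also [11]. The proof is in the Appendix.

## 3 Lur'e systems

Let $\mathcal P_n$ be the set of positive plants of order $n$ with $G(0)\le1$. For $0<M\le\infty$, put

$$\mathcal P_n(M):=\{(A,b,c)\in\mathcal P_n:\ A-\kappa bc^\top\text{ is Hurwitz for all real }\kappa\in[0,M]\}.$$

We say that $f$ has *slopes in* an interval if all its difference quotients lie there. For slopes in $[-\gamma,0]$, membership of $\mathcal P_n(\gamma)$ is the hypothesis of the Kalman conjecture [13].

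A trajectory $(w,x)$ consists of a locally integrable $w$ and a locally absolutely continuous solution $x$ of (1.1) on $\mathbb R_+$. We call (1.1) *incrementally stable* if there exist $K,\xi>0$ such that any two trajectories satisfy

$$\|(x_a-x_b)(t_1)\|\le K\mathrm e^{-\xi(t_1-t_0)}\|(x_a-x_b)(t_0)\|+K\int_{t_0}^{t_1}\mathrm e^{-\xi(t_1-t)}\|(w_a-w_b)(t)\|\,\mathrm dt \tag{3.1}$$

for all $t_1\ge t_0\ge0$. Up to equivalence of norms, this is the first estimate of [15, Theorem 4.1]. It implies incremental exponential input-to-state stability.

A nonconstant periodic solution with constant $w$ contradicts (3.1), as is seen by comparing the solution with a translate of itself.

## 4 Incremental stability

Our first theorem extends the admissible slope interval below $-1$.

**Theorem 4.1.** *Let $0\le\delta<1$, and assume one of the following.*

*(i) $(A,b,c)\in\mathcal P_n$, and $\varepsilon:=2/(n+1)$.*

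*(ii) $(A,b,c)\in\mathcal P_n(M)$ with $1<M\le\infty$, and*

$$\varepsilon:=\frac{\mu^2}{64\log^2(32n/\mu^2)},\qquad\mu:=1-\frac1M .$$

*Then (1.1) is incrementally stable for every $f$ with slopes in $[-1-(1-\delta)\varepsilon/2,\ \delta]$.*

The constants in (3.1) may depend on the plant. The substance of the proof is its first step, and the second is the classical circle criterion.

*Proof.* **Step 1: $\operatorname{Re}G(i\omega)\ge-1+\varepsilon$ for all real $\omega$.** It suffices to treat $\omega>0$. Under (i), this is (2.2).

Under (ii), fix $\omega$ and put $\varepsilon_0:=1+\operatorname{Re}G(i\omega)$. Since $\varepsilon\le\mu/4$, we may assume that $\varepsilon_0\le\mu/4$. In particular, $G$ is nonconstant.

By (F3) and the open mapping theorem, $F:=-G-1/M$ omits $[0,\infty)$ on the open right half-plane. Hence $F=S^2$ with $S$ holomorphic and $\operatorname{Im}S>0$. At $s=\sigma+i\omega$, the Schwarz–Pick lemma gives $\sigma|S'|\le\operatorname{Im}S$. Where $\operatorname{Re}F\ge0$, we have $|S|\le\sqrt2\,|\operatorname{Re}S|$, and therefore

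$$\sigma|F'|\le2|S|\operatorname{Im}S\le\sqrt2\,|\operatorname{Im}F|.$$

By (F1), the Cauchy–Schwarz inequality and $\sin^2\le2(1+\cos)$,

$$|\operatorname{Im}F(\sigma+i\omega)|^2\le\Big(\int_0^\infty g(t)|\sin\omega t|\,\mathrm dt\Big)^2\le2\int_0^\infty g(t)(1+\cos\omega t)\,\mathrm dt\le2\varepsilon_0 .$$

Thus the locally Lipschitz function $U(\sigma):=\max\{\operatorname{Re}F(\sigma+i\omega),0\}$ satisfies

$$|U'(\sigma)|\le2\sqrt{\varepsilon_0}/\sigma\qquad\text{for almost all }\sigma>0. \tag{4.1}$$

We have $\operatorname{Re}F(i\omega)=\mu-\varepsilon_0\ge3\mu/4$. With $\sigma_0:=\mu^2\omega/(32n)$, inequality (2.3) gives $U(\sigma_0)\ge\mu/2$.

On the other hand, $-\mathrm e^{-t}\cos t\le\mathrm e^{-\pi/2}<1/4$ for $t\ge0$. Hence $\operatorname{Re}F(\omega+i\omega)\le\mu-3/4$, and so $U(\omega)\le\mu/4$. Integrating (4.1) over $[\sigma_0,\omega]$ yields

$$\mu/4\le2\sqrt{\varepsilon_0}\,\log(32n/\mu^2),$$

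that is, $\varepsilon_0\ge\varepsilon$.

**Step 2: the estimate (3.1).** Put $\gamma:=1+(1-\delta)\varepsilon/2$. On the imaginary axis, Step 1 and $|G|\le1$ give

$$\operatorname{Re}\big[(1-\delta\overline G)(1+\gamma G)\big]\ge(\gamma-\delta)\varepsilon-(\gamma-1)(1+\delta)>0 .$$

The strict Kalman–Yakubovich–Popov lemma [16, Theorem 1], which needs no controllability, converts this inequality into a symmetric matrix $P$ for which

$$(z,u)\mapsto2z^\top P(Az+bu)+(\delta c^\top z-u)(u+\gamma c^\top z)$$

is negative definite. Taking $u=0$ shows that $P$ is positive definite, since $A$ is Hurwitz.

For $z=x_a-x_b$ and $u=f(c^\top x_a)-f(c^\top x_b)$, the second summand is nonnegative. Writing $|z|_P:=(z^\top Pz)^{1/2}$, we obtain $\xi>0$ such that

$$\frac{\mathrm d}{\mathrm dt}|z|_P\le-\xi|z|_P+|w_a-w_b|_P$$

almost everywhere. Integration gives (3.1). ∎

## 5 Limits of incremental stability

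### 5.1 Matching upper bounds

Let $\operatorname{sat}(y):=\max\{-1,\min\{1,y\}\}$. The next theorem shows that both rates in Theorem 4.1 are optimal.

**Theorem 5.1.** *There exist absolute constants $C$ and $n_0$ such that the following hold for all $n\ge n_0$.*

*(i) Let $f$ be globally Lipschitz, not affine on $\mathbb R$, and $C^2$ near some point $y_0$ with*

$$f'(y_0)<-1-\frac{C}{\log^2n}.$$

*Then, for some plant in $\mathcal P_n(\infty)$ and some constant $w\in\mathbb Rb$, system (1.1) has a nonconstant periodic solution.*

*(ii) Let $\gamma\ge1+C/n$ and $f=-\gamma\operatorname{sat}$. Then, for some plant in $\mathcal P_n(\gamma)$, system (1.1) with $w=0$ has a nonconstant periodic solution.*

In both cases the periodic solution coexists with a locally exponentially stable equilibrium. Consequently, convergence under convergent forcing and uniqueness of the almost periodic response, established under the small-gain hypothesis in [15, Propositions 5.2 and 5.4], fail as well. The theorem is proved in Section 6.

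Let $\gamma_n(M)$ be the infimum of those $\gamma>0$ for which incremental stability fails for some plant in $\mathcal P_n(M)$ and some $f$ with slopes in $[-\gamma,0]$. Define $\gamma_n^{\rm K}$ in the same way, with $\mathcal P_n(\gamma)$ in place of $\mathcal P_n(M)$.

**Corollary 5.2.** *For $n\ge n_0$, $1<M\le\infty$ and $\mu=1-1/M$,*

$$\frac{\mu^2}{128\log^2(32n/\mu^2)}\le\gamma_n(M)-1\le\frac C{\log^2n},\qquad\frac1{n+1}\le\gamma_n^{\rm K}-1\le\frac Cn .$$

*Proof.* Apply Theorem 4.1 with $\delta=0$, and Theorem 5.1 with $f=-\gamma\operatorname{sat}$. Note that $\mathcal P_n(\infty)\subseteq\mathcal P_n(M)$. ∎

**Corollary 5.3.** *Let $f$ be nonincreasing, globally Lipschitz, and $C^2$ outside a finite set. Then (1.1) is incrementally stable for every plant in $\bigcup_n\mathcal P_n(\infty)$ if, and only if, $f$ is affine or has Lipschitz constant at most one.*

*Proof.* For affine $f$, differences of trajectories obey a linear equation with a Hurwitz matrix. Slopes in $[-1,0]$ are covered by Theorem 4.1. In the remaining case, $f'(y_0)<-1$ at some point near which $f$ is $C^2$, and Theorem 5.1(i) applies for large $n$. ∎

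### 5.2 Periodic solutions near a contact of the Nyquist plot

We shall deform a Nyquist plot until it touches the negative real axis, and show that periodic solutions exist just before it does. Let $G_0$ and $H$ be positive transfer functions, and put $G_\tau:=G_0+\tau H$. For positive numbers $\tau_*,\omega_0,r$, consider the following hypotheses.

**(H1)** $G_{\tau_*}(i\omega_0)=-r$, and $G_{\tau_*}(ik\omega_0)\ne-r$ for all integers $k\ge2$.

**(H2)** $\operatorname{Im}G_0(i\omega_0)>0$ and $\lim_{s\to\infty}sG_{\tau_*}(s)>0$.

**(H3)** $\operatorname{Im}G_{\tau_*}(2i\omega_0)<0$.

**Proposition 5.4.** *Assume (H1) and (H2). Let $f$ be globally Lipschitz with $f'(y_0)=-\kappa<0$, and suppose that either*

*(a) $f$ is affine near $y_0$ but not on $\mathbb R$, or*

*(b) $f$ is $C^2$ near $y_0$, $f''(y_0)\ne0$, and (H3) holds.*

*Then there are pairs $(\lambda,\tau)$ arbitrarily close to $(1/(\kappa r),\tau_*)$, with $\tau<\tau_*$, which have the following property. For every positive plant with transfer function $\lambda G_\tau$, there is a constant $w\in\mathbb Rb$ for which (1.1) has both an equilibrium with output $y_0$ and a nonconstant periodic solution. If $y_0=f(y_0)=0$, then $w=0$.*

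The proof is a Lyapunov–Schmidt form of harmonic balance, a method long used for the Kalman problem [14]. The inequality $\tau<\tau_*$ comes from the identity $\oint f(y)\,\mathrm dy=0$, which also underlies the Popov criterion.

*Proof.* We use real $2\pi$-periodic functions. Subscripts denote Fourier coefficients, and $\|d\|_2^2=\sum_k|d_k|^2$.

**Step 1: the linear equations.** By (H1) and (H2),

$$\operatorname{Im}G_\tau(i\omega_0)=(1-\tau/\tau_*)\operatorname{Im}G_0(i\omega_0).$$

Hence $(\lambda,\tau)\mapsto\theta:=1+\kappa\lambda G_\tau(i\omega_0)$ is a diffeomorphism from a neighbourhood of $(1/(\kappa r),\tau_*)$ onto a neighbourhood of $0\in\mathbb C$. Moreover, $\tau<\tau_*$ exactly when $\operatorname{Im}\theta>0$.

Put $\chi_k(\theta):=\kappa\lambda G_\tau(ik\omega_0)$. Uniformly for small $\theta$, the numbers $|1+\chi_k|$ with $k\ne\pm1$ are bounded away from zero. Also, $\chi_k$ and its first derivatives are $O(1/(1+|k|))$.

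For small $d\in L^2$, define

$$\theta(d):=\frac{2d_1}{1+2d_1},\qquad Z(d)(t):=-\sum_{k\ne\pm1}\frac{\chi_k(\theta(d))}{1+\chi_k(\theta(d))}\,d_k\,\mathrm e^{ikt}.$$

By the Cauchy–Schwarz inequality, $Z$ is Lipschitz from a ball in $L^2$ into the continuous functions with the supremum norm, and $Z(0)=0$. The functions $v:=\cos+Z(d)$ and $u:=v+d$ satisfy

$$v_k=-\chi_ku_k\quad(k\in\mathbb Z),\qquad u_k=\frac{d_k}{1+\chi_k}\quad(k\ne\pm1). \tag{5.1}$$

For $k=1$, this uses $\chi_1=\theta-1=-1/(1+2d_1)$.

**Step 2: the nonlinear equation.** Put $\phi(y):=(f(y_0)-f(y_0+y))/\kappa$. Let $a_0$ be the largest number such that $\phi(y)=y$ on $[-a_0,a_0]$. Then $0<a_0<\infty$ in case (a), and $a_0=0$ in case (b). For $a>a_0$, set

$$\psi_a(y):=\frac{\phi(ay)}a-y,\qquad\mathcal N_a(z):=\psi_a\circ(\cos+z),\qquad\nu_a:=\|\mathcal N_a(0)\|_2 .$$

Maximality of $a_0$ gives $\nu_a>0$, and $\nu_a\to0$ as $a\downarrow a_0$.

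Regard $\mathcal N_a$ as a map from $\{\|z\|_\infty\le\eta\}$ into $L^2$. Its Lipschitz constant tends to zero as $a\downarrow a_0$ and $\eta\downarrow0$. In case (b), this is because $\psi_a'\to0$ uniformly on $[-2,2]$. In case (a), the $\psi_a$ are uniformly Lipschitz, and $\mathcal N_a(z)$ is supported in the set $\{|\cos t|\ge a_0/a-\eta\}$, whose measure tends to zero.

It follows that the Lipschitz constant of $\mathcal N_a\circ Z$ on $\{\|d\|_2\le2\nu_a\}$ tends to zero. For $a$ near $a_0$, this map is therefore a contraction of that ball. Its fixed point $d$ satisfies

$$\|d-\mathcal N_a(0)\|_2=o(\nu_a),\qquad\theta(d)\to0,\qquad u=\phi(av)/a . \tag{5.2}$$

**Step 3: the sign of $\operatorname{Im}\theta$.** By (5.1), $v$ is absolutely continuous with $\dot v\in L^2$. Since $u$ is a continuous function of $v$, we have $\int_0^{2\pi}u\dot v\,\mathrm dt=0$. Parseval's identity turns this into $\sum_{k\ge1}k\operatorname{Im}\chi_k\,|u_k|^2=0$, that is,

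$$|u_1|^2\operatorname{Im}\theta=\sum_{k\ge2}s_k(\theta)|d_k|^2,\qquad s_k(\theta):=-\frac{k\operatorname{Im}\chi_k(\theta)}{|1+\chi_k(\theta)|^2}. \tag{5.3}$$

The $s_k$ are uniformly bounded, and $s_k(\theta)\to s_k(0)$ uniformly in $k$. By (H2), $s_k(0)$ has a limit $s_\infty>0$ as $k\to\infty$.

Divide (5.3) by $\nu_a^2$, let $a\downarrow a_0$, and use (5.2).

- In case (a), the unit vectors $\mathcal N_a(0)/\nu_a$ have supports of vanishing measure, so each of their Fourier coefficients tends to zero. The right-hand side tends to $s_\infty/2>0$.
- In case (b), these unit vectors tend to a multiple of $\cos^2$. The right-hand side tends to a positive multiple of $s_2(0)$, which is positive by (H3).

In both cases, $\operatorname{Im}\theta>0$ for $a$ near $a_0$, and so $\tau<\tau_*$.

**Step 4: the trajectory.** Let $(A,b,c)$ be a positive plant with transfer function $G=\lambda G_\tau$. Put

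$$x_*:=-\frac{y_0}{G(0)}A^{-1}b,\qquad w:=\Big(\frac{y_0}{G(0)}-f(y_0)\Big)b .$$

Then $x_*$ is an equilibrium with $c^\top x_*=y_0$. Let $\tilde x$ be the periodic solution of $\dot{\tilde x}=A\tilde x-\kappa a\,u(\omega_0t)\,b$. By (5.1), $c^\top\tilde x(t)=av(\omega_0t)$, which is nonconstant. By (5.2), $-\kappa au=f(y_0+av)-f(y_0)$. Hence $x_*+\tilde x$ solves (1.1). ∎

## 6 Examples

Two families of plants prove the two parts of Theorem 5.1. All implied constants in this section are absolute.

**Example 6.1 (infinite gain margin).** The impulse response will be concentrated near odd multiples of half a period, and spread over about $2L$ dyadic time scales. On the first $L$ scales it arrives slightly late, which lifts the Nyquist plot above the negative real axis. On the others it arrives early by matching amounts, which brings the plot back down.

Fix the absolute constants

$$C_0:=1+4\sum_{j\in\mathbb Z}(2+|j|)^32^{-|j|},\qquad B:=16C_0 .$$

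Let $L$ be a sufficiently large odd integer, and put

$$\ell:=\lfloor L^{1/4}\rfloor,\qquad N:=2^{3L},\qquad\varphi_k:=\pi k/L,\qquad\zeta_k:=\mathrm e^{-2i\varphi_k}\quad(0\le k<L).$$

For $1\le j\le L$, let $\beta_j:=BL/j$ and $q_j:=2/(1+\beta_j)$. Define the polynomial $Q_j$ by reducing modulo $L$ the exponents in the power series of

$$\frac{q_j\,z^{(L+1)/2}}{1-(1-q_j)z}.$$

Reduction does not change the values at the $\zeta_k$, so

$$Q_j(\zeta_k)=\frac{(-1)^k}{\cos\varphi_k+i\beta_j\sin\varphi_k}\qquad(1\le j\le L). \tag{6.1}$$

Write $j^*:=\min\{j,2L+1-j\}$. For $L<j\le2L-\ell$, obtain $Q_j$ from $Q_{j^*}$ by negating the exponents modulo $L$. Then $Q_j(\zeta_k)=\overline{Q_{j^*}(\zeta_k)}$. Finally, let

$$Q_\infty(z):=\frac1L\sum_{l=0}^{L-1}\big(1+\sin(2\pi l/L)\big)z^l .$$

We have $Q_\infty(\zeta_1)=-i/2$, and $Q_\infty(\zeta_k)=0$ for $2\le k\le L-2$. All these polynomials have degree less than $L$ and nonnegative coefficients with sum one.

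Define

$$W_j(z):=\frac{2^{-j}z^L}{1-(1-2^{-j})z^L},\qquad\Phi_\tau:=\sum_{j=1}^{2L-\ell}(j^*)^2Q_jW_j+\tau\,Q_\infty W_{3L},$$

and

$$\Sigma:=\sum_{j=1}^{2L-\ell}(j^*)^2\in[L^3/3,\,2L^3],\qquad\bar\tau:=4\sum_{j=1}^{\ell}j^2\operatorname{Im}Q_j(\zeta_1)\in(0,4\ell^3].$$

For $|z|\le1$, put $\rho=\rho(z):=|1-z^L|$. If $\rho\le1/2$, then the principal logarithm gives $z^L=\mathrm e^{-\eta}$ with $\operatorname{Re}\eta\ge0$ and $|\eta|\le2\rho$. Thus $z=\zeta_k\mathrm e^{-\eta/L}$ for a unique $k$, called the *index* of $z$, and

$$|z^l-\zeta_k^l|\le2\rho\qquad(0\le l\le L). \tag{6.2}$$

The following estimates are proved in the Appendix.

**Lemma 6.2.** *Let $L$ be odd and sufficiently large, $|z|\le1$ and $0\le\tau\le\bar\tau$. When $\rho\le2^{-\ell}$, let $k$ be the index of $z$.*

*(i) If $\rho>2^{-\ell}$, or if $\rho\le2^{-\ell}$ and $k=0$, then $\operatorname{Re}\Phi_\tau(z)>-L/2$.*

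*(ii) If $\rho\le2^{-\ell}$ and $k\ne0$, then $(-1)^{k+1}\operatorname{Im}\Phi_\tau(z)\ge1/(8L)$, except possibly when*

$$\tau>0,\qquad k\in\{1,L-1\}\qquad\text{and}\qquad\rho<32/N. \tag{6.3}$$

*(iii) If $\rho<32/N$ and $k=1$, then $\operatorname{Re}\Phi_\tau(z)=-\Sigma+O(L)$ and $\operatorname{Im}\Phi_0(z)\le5\bar\tau/16$.*

The family of plants is

$$G_\tau(s):=\frac L{1+s/R}+\Phi_\tau(E_N(s)),\qquad0\le\tau\le\bar\tau,$$

where $R\ge1$ is chosen as follows. As $\omega\to\infty$, the function $\Phi_\tau(E_N(i\omega))$ decays at least as fast as $\omega^{-NL}$, uniformly in $\tau$. The real part of the first summand is at least $L/(1+\omega^2)$. Hence there exists $\Omega\ge2$, independent of $R$ and $\tau$, such that $\operatorname{Re}G_\tau(i\omega)>0$ for $\omega\ge\Omega$. Fix $R$ so large that

$$\Big|\frac L{1+i\omega/R}-L\Big|<\frac1{8L}\qquad(0\le\omega\le\Omega). \tag{6.4}$$

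The function $\Phi_\tau$ is a nonnegative combination of at most $2L^2$ terms $z^lW_j(z)$ with $l<L$. By (F2), substituting $E_N$ makes each term positive of order at most $2LN$. Thus $G_\tau$ is positive of order at most $4L^3N+1\le16^L$.

*Proof of Theorem 5.1(i).* Consider the compact set

$$\mathcal Z:=\{(\tau,\omega)\in[0,\bar\tau]\times[0,\infty):\ G_\tau(i\omega)\le0\}.$$

**Step 1: the location of $\mathcal Z$.** Let $(\tau,\omega)\in\mathcal Z$ and $z=E_N(i\omega)$. Then $0<\omega<\Omega$, so (6.4) and Lemma 6.2 force (6.3).

If $\omega\ge1$, then $|z|^L\le(1+L/(2N))^{-1}$, whence $\rho\ge L/(4N)\ge32/N$. Therefore $\omega<1$. This gives $\operatorname{Im}z\le0$, which by (6.2) excludes the index $L-1$. So the index is $1$, and Lemma 6.2 and (6.4) yield

$$\tau>0,\qquad\operatorname{Im}G_0(i\omega)>0,\qquad G_\tau(i\omega)=-\Sigma+O(L). \tag{6.5}$$

By (2.1) and (6.2), $E_N(2i\omega)=z^2+O(1/N)=\zeta_2+O(1/N)$. This point has $\rho=O(L/N)$ and index $2$. Lemma 6.2(ii) and (6.4) give

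$$\operatorname{Im}G_\tau(2i\omega)<0. \tag{6.6}$$

**Step 2: $\mathcal Z$ is nonempty.** Let $\omega_1:=2\pi/L$ and $z=E_N(i\omega_1)$. By (2.1), $z$ has index $1$ and $\rho\le2\pi^2/(LN)$. Since $|1-W_{3L}(z)|\le N\rho$, we have

$$Q_\infty(z)W_{3L}(z)=-i/2+O(1/L).$$

The first summand of $G_\tau(i\omega_1)$ has negative imaginary part. Hence, by Lemma 6.2(iii),

$$\operatorname{Im}G_{\bar\tau}(i\omega_1)\le\bar\tau\big(\tfrac5{16}-\tfrac12+O(1/L)\big)<0 .$$

Lemma 6.2 and (6.4) also give $\operatorname{Im}G_0(i\omega_1)>0$, and $\operatorname{Re}G_\tau(i\omega_1)<0$ for all $\tau\in[0,\bar\tau]$. So $(\tau,\omega_1)\in\mathcal Z$ for some $\tau$.

**Step 3: the first contact.** Let $\tau_*$ be the least value of $\tau$ on $\mathcal Z$. Let $\omega_0$ be the largest frequency with $(\tau_*,\omega_0)\in\mathcal Z$, and put $r:=-G_{\tau_*}(i\omega_0)$. Maximality of $\omega_0$ gives (H1). Hypotheses (H2) and (H3) follow from (6.5), (6.6) and $sG_{\tau_*}(s)\to LR$.

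Since $G_{\tau_*}(0)=\Sigma+L+\tau_*$, we have

$$G_{\tau_*}(0)/r=1+O(L^{-2}).$$

Given large $n$, take the largest odd $L$ with $16^L\le n$. For a suitable absolute $C$, the hypothesis of the theorem implies that $\kappa:=-f'(y_0)>G_{\tau_*}(0)/r$.

If $f''$ vanishes near $y_0$, then case (a) of Proposition 5.4 applies. Otherwise, move $y_0$ slightly so that $f''(y_0)\ne0$ and the strict inequality for $\kappa$ persists. Then case (b) applies.

We obtain a periodic solution for $\lambda G_\tau$, where $0<\tau<\tau_*$ and $\lambda G_\tau(0)<1$. By minimality of $\tau_*$, this function omits $(-\infty,0]$ on the imaginary axis. By (F3), it has a realisation in $\mathcal P_n(\infty)$. ∎

**Example 6.3 (the Kalman hypothesis).** Here one narrow resonance is attached near the first phase crossover of a chain of lags. For a large integer $m$, put

$$D:=\frac{120}{\pi^2}>12,\qquad\eta:=\frac1{Dm},\qquad F(s):=E_{120m}\Big(\frac{\pi s}{\pi+1/m}\Big),$$

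and

$$G_\tau(s):=E_m(s)+\frac1{m^2(1+s)}+\frac\tau m\cdot\frac{2\eta F(s)^3}{1-(1-\eta)F(s)^2},\qquad0\le\tau\le3 .$$

By (F2), $G_\tau$ is positive of order at most $362m$. By (F1), $|G_\tau-E_m|\le7/m$ on the imaginary axis.

*Proof of Theorem 5.1(ii).* Write $\omega=\pi+t/m$. For bounded $\omega$, we have $E_m(i\omega)=\exp(-i\omega-\omega^2/(2m)+o(1/m))$. Hence, locally uniformly in $t$,

$$E_m(i\omega)=-1+\frac{it+\pi^2/2}m+o(1/m),\qquad F(i\omega)=-1+\frac{i(t-1)}m+\frac\eta2+o(1/m).$$

It follows that, uniformly in $\tau$ and locally uniformly in $t$,

$$m\big(1+G_\tau(i\omega)\big)-\frac{\pi^2}2\ \longrightarrow\ \Gamma_\tau(t):=it-\frac\tau{1+iD(t-1)}. \tag{6.7}$$

For $h>0$, the equation $\Gamma_\tau(t)=-h$ reads $(h+it)(1+iD(t-1))=\tau$. It is equivalent to

$$t=\frac{hD}{1+hD},\qquad\tau=T(h):=h+\frac{hD^2}{(1+hD)^2}. \tag{6.8}$$

Note that $T(1/D)>3$ and $T(1)<2$.

Put $r_0:=1-(\pi^2/2-1/D)/m\ge1-5/m$, and consider the compact set

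$$\mathcal Z_m:=\{(\tau,\omega)\in[0,3]\times[0,\infty):\ G_\tau(i\omega)\le-r_0\}.$$

Membership means that the left-hand side of (6.7) is real and at most $-1/D$.

The set $\mathcal Z_m$ is nonempty for large $m$. Indeed, at $t=D/(1+D)$ we have $\operatorname{Im}\Gamma_\tau(t)=t(1-\tau/T(1))$. So the left-hand side of (6.7) is real at some $\tau_m\to T(1)$, and its value there tends to $-1$.

On $\mathcal Z_m$ we have $|E_m(i\omega)|\ge1-12/m$. Since $|E_m(i\omega)|$ decreases in $\omega$ and $|E_m(2\pi i)|=1-2\pi^2/m+o(1/m)$, this forces $\omega<2\pi$. Then (2.1) gives $\mathrm e^{-i\omega}=-1+O(1/m)$, so that $t=O(1)$.

Consequently, as $m\to\infty$, every sequence of points of $\mathcal Z_m$ has a subsequence along which $(\tau,t)$ converges to a solution of (6.8) with $h\ge1/D$ and $\tau\le3$. Every such solution has $h>1/D$, $\tau>0$ and $t>1/2$. Therefore, for large $m$, all points of $\mathcal Z_m$ satisfy

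$$G_\tau(i\omega)<-r_0,\qquad\tau>0,\qquad\operatorname{Im}G_0(i\omega)>0 .$$

Choose $\tau_*$ minimal and then $\omega_0$ maximal, as before, and put $r:=-G_{\tau_*}(i\omega_0)>r_0$. Then (H1) and (H2) hold, and

$$G_{\tau_*}(0)/r\le\frac{1+7/m}{1-5/m}<1+\frac{13}m .$$

Let $\gamma\ge1+13/m$, and apply Proposition 5.4(a) with $f=-\gamma\operatorname{sat}$ and $y_0=0$. We obtain a periodic solution with $w=0$ for $\lambda G_\tau$, where

$$0<\tau<\tau_*,\qquad\lambda G_\tau(0)<1,\qquad\lambda r_0<1/\gamma .$$

On the imaginary axis, $\lambda G_\tau$ omits $(-\infty,-\lambda r_0]$, which contains $(-\infty,-1/\gamma]$. Taking $m=\lfloor n/362\rfloor$, fact (F3) gives a realisation in $\mathcal P_n(\gamma)$. ∎

## 7 Summary

For positive single-loop plants with $G(0)\le1$, the bound on negative slopes in [15] can be relaxed by an amount of order $1/n$. A fixed gain margin greater than one increases this to order $1/\log^2n$. The first rate is optimal even under the Kalman hypothesis, and the second even with infinite gain margin. In both cases, convergence already fails under constant forcing.

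Sharpness here refers to the dependence on $n$. The leading constants are not determined, and the values of $C$ and $n_0$ produced by Example 6.1 are very large. We do not claim that the periodic solutions are attracting.

## Appendix

*Proof of Lemma 2.1.* By continuity and rescaling, we may assume that $b$ is strictly positive. Then $v:=-A^{-1}b$ is strictly positive and $p^\top:=-c^\top A^{-1}$ is nonnegative. Put

$$h_0:=1,\qquad h_k:=\big[(i\omega I-A)^{-1}b\big]_k/v_k\quad(1\le k\le n),\qquad h_{n+1}:=-1 .$$

By (F1), $|h_k|\le1$. For distinct $j,k\in\{1,\dots,n\}$, define the edge weights

$$F_{0k}:=p_kb_k,\qquad F_{jk}:=p_kA_{kj}v_j,\qquad F_{j,n+1}:=c_jv_j ,$$

with all other weights zero. At each $k\in\{1,\dots,n\}$, inflow and outflow both equal $-p_kA_{kk}v_k$. Thus $F$ is a nonnegative flow from $0$ to $n+1$ of value $G(0)$. It is therefore a nonnegative combination of simple paths from $0$ to $n+1$, of total weight $G(0)$, and simple cycles in $\{1,\dots,n\}$.

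The $k$-th row of the resolvent equation gives $i\omega p_kv_kh_k=\sum_jF_{jk}(h_j-h_k)$. Writing $\sum'$ for summation over the edges which do not end at $n+1$, we obtain

$$i\omega\sum_{k=1}^np_kv_k|h_k|^2={\sum}'F_{jk}\,\overline{h_k}\,(h_j-h_k). \tag{A.1}$$

Take real parts, using $2\operatorname{Re}\overline{h_k}(h_j-h_k)=|h_j|^2-|h_k|^2-|h_j-h_k|^2$ and conservation of flow. This gives

$${\sum}'F_{jk}|h_j-h_k|^2=G(0)-\sum_jc_jv_j|h_j|^2\le1. \tag{A.2}$$

Now add the remaining edges and use $\sum_jc_jv_jh_j=G(i\omega)$:

$$\sum F_{jk}|h_j-h_k|^2=2G(0)+2\operatorname{Re}G(i\omega).$$

Along each path, $h$ passes from $1$ to $-1$ in at most $n+1$ steps. The left-hand side is therefore at least $4G(0)/(n+1)$. Hence $\operatorname{Re}G(i\omega)\ge-G(0)(n-1)/(n+1)$, which implies (2.2).

Next take imaginary parts in (A.1). Each edge has $\operatorname{Im}\overline{h_k}h_j\le1$, so the paths contribute at most $n$ in total. Around a cycle the differences $h_j-h_k$ sum to zero. We may thus replace the factor $\overline{h_k}$ by $\overline{h_k-h_{k_0}}$, where $k_0$ is a vertex of the cycle. Per unit weight, the cycle contributes at most

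$$\Big(\sum|h_j-h_k|\Big)^2\le n\sum|h_j-h_k|^2 .$$

By (A.2), the cycles contribute at most $n$ in total. Therefore

$$\sum_kp_kv_k|h_k|^2\le2n/\omega. \tag{A.3}$$

Finally, let $q^\top:=c^\top(\sigma I-A)^{-1}$. Then $0\le q\le p$ and $\sigma q^\top v=G(0)-G(\sigma)\le1$. The resolvent identity and (F1) give

$$|G(\sigma+i\omega)-G(i\omega)|\le\sigma\sum_kq_kv_k|h_k|.$$

The Cauchy–Schwarz inequality and (A.3) now yield (2.3). ∎

*Proof of Lemma 6.2.* The denominator of $W_j(z)$ has modulus at least $2^{-j}$ and at least $\rho-2^{-j}$, hence at least $\rho/2$. Thus

$$|W_j(z)|\le\min\{1,2^{1-j}/\rho\},\qquad|1-W_j(z)|\le2^j\rho. \tag{A.4}$$

If $\rho>2^{-\ell}$, then

$$|\Phi_\tau(z)|\le\sum_{j\ge1}j^2\min\{1,2^{1+\ell-j}\}+\bar\tau=O(\ell^3)=O(L^{3/4}),$$

which proves (i) in this case. From now on, let $\rho\le2^{-\ell}$, and write $\varphi=\varphi_k$.

**Step 1: moduli and imaginary parts.** For $1\le j\le L$, put

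$$\alpha_j:=j^2|Q_j(\zeta_k)|=\frac{j^3}{\sqrt{j^2\cos^2\varphi+B^2L^2\sin^2\varphi}},\qquad Y_j:=(-1)^{k+1}\sum_{l=1}^jl^2\operatorname{Im}Q_l(\zeta_k).$$

The sequence $\alpha_j$ is nondecreasing, $\alpha_j/j^3$ is nonincreasing, and $\alpha_j\ge1/(BL)$. By (6.1), $(-1)^{k+1}\operatorname{Im}Q_l(\zeta_k)\ge0$, so $Y_j$ is nondecreasing.

Suppose that $k\ne0$ and $j\ge\ell\ge2B$. For $l\le j$, we have $\beta_l\sin\varphi\ge2B/j$, since $\sin\varphi\ge2/L$. Hence

$$\frac{|\operatorname{Im}Q_l(\zeta_k)|}{|Q_l(\zeta_k)|}\ge\frac{\beta_l\sin\varphi}{\sqrt{1+\beta_l^2\sin^2\varphi}}\ge\frac Bj .$$

It follows that

$$Y_j\ge\frac Bj\,\alpha_j\sum_{l=1}^j(l/j)^3\ge\frac B4\alpha_j=4C_0\alpha_j,\qquad\text{and so}\qquad Y_j\ge\frac1{4L}. \tag{A.5}$$

**Step 2: approximation by a partial sum.** Let $J$ be the largest integer with $J\le2L-\ell$ and $\rho\le2^{-J}$. Put

$$J':=\min\{J,2L-J\}\in[\ell,L],\qquad S:=\sum_{j=1}^J(j^*)^2Q_j(\zeta_k).$$

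The imaginary part of each term with $j>L$ cancels that of the term $j^*$. Therefore $(-1)^{k+1}\operatorname{Im}S=Y_{J'}$.

Let $1\le j\le2L-\ell$. By (A.4), $W_j(z)$ differs from the indicator of $\{j\le J\}$ by at most $4\cdot2^{-|j-J|}$. Also $|j^*-J'|\le|j-J|+1$, so Step 1 gives $\alpha_{j^*}\le(2+|j-J|)^3\alpha_{J'}$.

By (6.2), replacing every $Q_j(z)$ by $Q_j(\zeta_k)$ changes $\Phi_0(z)$ by at most $2\rho\Sigma\le4L^32^{-\ell}$. For large $L$, this is at most $1/(BL)\le\alpha_{J'}$. By the definition of $C_0$,

$$|\Phi_0(z)-S|\le C_0\alpha_{J'}. \tag{A.6}$$

For $k\ne0$, combining (A.5) and (A.6) gives

$$\tfrac34Y_{J'}\le(-1)^{k+1}\operatorname{Im}\Phi_0(z)\le\tfrac54Y_{J'}. \tag{A.7}$$

**Step 3: the three claims.** If $k=0$, then $S\ge(J')^3/3$ and $\alpha_{J'}=(J')^2$. For $\ell\ge3C_0$, inequality (A.6) gives $\operatorname{Re}\Phi_0(z)\ge0$. Hence $\operatorname{Re}\Phi_\tau(z)\ge-\bar\tau>-L/2$, which completes (i).

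For (ii), by (A.5) and (A.7), it suffices to show that

$$\tau|Q_\infty(z)W_{3L}(z)|\le Y_{J'}/4$$

whenever (6.3) fails. This is trivial for $\tau=0$. If $2\le k\le L-2$, then (6.2) bounds the left-hand side by $8\ell^32^{-\ell}\le1/(16L)$. If $k\in\{1,L-1\}$, then $Y_\ell=\bar\tau/4$ by (6.1). For $\rho\ge32/N$, inequality (A.4) then bounds the left-hand side by $\bar\tau/16\le Y_{J'}/4$.

In case (iii), we have $J=2L-\ell$ and $J'=\ell$. The bound on $\operatorname{Im}\Phi_0(z)$ is (A.7). By (6.1) and $\tan(\pi/L)\le4/L$,

$$0\le1+\operatorname{Re}Q_j(\zeta_1)\le\beta_{j^*}^2\tan^2\varphi_1\le16B^2/(j^*)^2 .$$

Thus $\operatorname{Re}S=-\Sigma+O(L)$. Finally, (A.6) gives $|\Phi_\tau(z)-S|\le C_0\ell^2+\bar\tau=O(L)$, which proves (iii). ∎
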